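\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\e}{\mathbf e}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}

\begin{document}
\title{Recovering a Generic Analytic Contractive System\\
of Given Order from Its Frequency Response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The steady-state outputs of a contractive system under sinusoidal inputs form
its frequency response. We ask whether the frequency response determines the
system. We study real-analytic single-input single-output systems of order~$n$
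on a compact and convex state-space. Suppose that the linearization at the
equilibrium is minimal and has no internal resonances, and that each of its
modes has infinitely many superharmonic resonances. We prove that every analytic
contractive system of order at most~$n$ with exactly the same frequency response
has the same steady-state output for \emph{every} input. Near the equilibrium,
the two systems differ only by an analytic change of coordinates. The first
hypothesis is open and dense. Given the first, the second holds after almost
every small quadratic perturbation. Both hold, for almost all rates, in the
ribosome flow model with $n\geq2$ sites and a weakly modulated initiation rate.
By contrast, the conclusion fails for every minimal stable LTI system of order at
least two. The proof recovers the transients from the complex poles of the
steady-state harmonics.
\end{abstract}

\section{Introduction}

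A contractive system forgets its initial condition at an exponential
rate~\cite{LS}. It therefore answers a periodic input with a unique periodic
output~\cite{RBS}. The outputs produced by the inputs $a\cos(\omega t)$, for all
amplitudes~$a$ and frequencies~$\omega$, make up its \emph{frequency
response}~\cite{PWN}. Margaliot and Coogan~\cite{MC} approximated the frequency
response by that of a linear time-invariant~(LTI) system and bounded the error.
Other work describes it through higher harmonics~\cite{NBS}, Koopman
resolvents~\cite{SKMM}, or gain, phase and distortion diagrams~\cite{MS}.

These papers go from the system to its frequency response. Can one go back?
Within the class of LTI systems one can, by superposition. For nonlinear systems
there are good reasons to expect a negative answer. The frequency response is a
function of three variables (amplitude, frequency and phase), while a vector
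field of order~$n$ with one input consists of $n$ functions of $n+1$ variables.
All the periodic trajectories together sweep out a set of dimension at most
three. Moreover, a sinusoid samples the $k$th Volterra transfer function only at
the points $(\pm j\omega,\dots,\pm j\omega)$, which is why Volterra kernels are
measured with several simultaneous tones~\cite{BTC,Rugh}.

The closest positive results that we know are due to Baumgartner and
Rugh~\cite{BR} and Wysocki and Rugh~\cite{WR}; see also~\cite{Rugh}. They
identify certain interconnections of linear filters and integer powers from the
responses to single sinusoids, using the poles and zeros of the rational
functions that describe the harmonics. There the structure is prescribed and the
unknowns are finitely many parameters. Finitely many unknown parameters are also
the setting of~\cite{Sontag02,BHOT}. Sontag, Wang and Megretski~\cite{SWM} asked
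which restricted classes of inputs determine a generic system of a given order.
For bilinear systems observed from a fixed initial state, they showed that
pulses of varying width suffice and that steps do not.

Here we show that sinusoids, observed in steady state only, determine a generic
analytic contractive system among all analytic contractive systems of no greater
order. The order is arbitrary, and neither the vector field nor the output map
is assumed to have a parametric form. The mechanism is superharmonic
resonance~\cite{NM}, continued to complex frequencies. To leading order in the
amplitude, the $k$th harmonic of the output is a rational function of
$s=j\omega$. It typically has a pole where $ks$ is an eigenvalue of the
linearization, and near that pole the steady state contains a large multiple of
a transient. As $k$ varies, these poles supply enough interpolation data to
recover all the transients. The transients in turn determine the vector field.

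Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} proves the
uniqueness theorem, and shows that neither the resonance hypothesis nor the bound
on the order can be dropped. Section~\ref{sec:gen} proves that the hypotheses are
generic and verifies them for a model of mRNA translation.
Section~\ref{sec:finite} bounds the number of harmonics needed to recover the
Volterra series up to a given order. We close with some limitations and open
questions.

\section{Preliminaries}\label{sec:pre}

Let $|\cdot|$ be a norm on $\R^n$, with induced matrix measure
$\mu(M):=\lim_{\varepsilon\downarrow0}(\|I+\varepsilon M\|-1)/\varepsilon$.
An \emph{input} is a continuous function $u:\R\to[-1,1]$. We call
\begin{equation}\label{eq:sys}
\dot x=F(x,u),\qquad y=h(x)\in\R,
\end{equation}
an \emph{analytic contractive system of order~$n$} if there is a compact and
convex set $\Omega\subset\R^n$, forward invariant for every input, such that $F$
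and $h$ are real-analytic on neighborhoods of $\Omega\times[-1,1]$ and~$\Omega$,
and
\begin{equation}\label{eq:mu}
\mu\left(\frac{\partial F}{\partial x}(x,u)\right)\leq-\eta<0
\end{equation}
on $\Omega\times[-1,1]$. When two systems are compared, their norms, rates and
state-spaces may differ.

We use the following standard bound~\cite{DH,MC}. If $x$ solves~\eqref{eq:sys},
$z$ is any $C^1$ curve, and both remain in a convex set on which~\eqref{eq:mu}
holds, then
\begin{equation}\label{eq:iss}
|x(t)-z(t)|\leq e^{-\eta(t-t_0)}|x(t_0)-z(t_0)|
+\int_{t_0}^te^{-\eta(t-\tau)}|\dot z(\tau)-F(z(\tau),u(\tau))|\diff\tau .
\end{equation}
Letting $t_0\to-\infty$ shows that each input has a unique solution
$\gamma_u:\R\to\Omega$, and that $u\mapsto\gamma_u$ is Lipschitz in the supremum
norm. It is also the only solution on~$\R$ that stays in a small neighborhood
of~$\Omega$. The \emph{steady-state output} is $y_u:=h(\gamma_u)$. Two systems
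are \emph{equivalent} if they have the same $y_u$ for every input. They have the
\emph{same frequency response} if this holds for the inputs $a\cos(\omega t)$
with $0\leq a\leq1$ and $\omega>0$.

The solution for $u\equiv0$ is an equilibrium. We place it at the origin and
subtract a constant from~$h$, so that $F(0,0)=0$ and $h(0)=0$. Let $(A,b,c)$ be
the linearization there. By~\eqref{eq:mu}, $A$ is Hurwitz. We write
\[
F(x,u)=Ax+N(x,u),
\]
so that $N$ consists of $bu$ and terms of degree at least two.

\begin{Lemma}\label{lem:an}
For every input $u$, the map $a\mapsto\gamma_{au}$ is real-analytic on $(-1,1)$
with respect to the supremum norm.
\end{Lemma}
\begin{proof}
Let $C_b$ be the space of bounded continuous curves in $\R^n$, and $C_b^1$ the
space of those with a derivative in~$C_b$. Since $F$ has a bounded holomorphic
extension to a complex neighborhood of $\Omega\times[-1,1]$, the map
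$(x,a)\mapsto\dot x-F(x,au)$ from $C_b^1\times\R$ to $C_b$ is analytic near each
point $(\gamma_{a_0u},a_0)$. Its derivative in $x$ is $v\mapsto\dot v-J(t)v$, with
$\mu(J(t))\leq-\eta$. This operator is invertible because the transition matrix
of $J$ decays exponentially. The implicit function theorem gives a locally unique
analytic branch of solutions. Since $a\mapsto\gamma_{au}$ is continuous into
$C_b^1$, it coincides with this branch.
\end{proof}

Expand $\gamma_{au}=\sum_{k\geq1}a^k\gamma^{[k]}$ at $a=0$. Then $\gamma^{[k]}$ is
the unique bounded solution of
\begin{equation}\label{eq:volt}
\dot\gamma^{[k]}=A\gamma^{[k]}+[a^k]\,N\Big(\sum_{i<k}a^i\gamma^{[i]},au\Big),
\end{equation}
where $[a^k]$ extracts the coefficient of $a^k$. The resulting expansion of
$y_{au}$ is the Volterra series. A formal change of coordinates, even a complex
one, maps formal solutions with bounded coefficients to formal solutions with
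bounded coefficients. Hence the Volterra series through order~$d$ depends only on
the terms of degree at most~$d$ in $F$ and~$h$, in any formal coordinates.

Following the method of growing exponentials~\cite{Rugh}, define rational
functions of $s$ by
\begin{equation}\label{eq:gk}
N_k:=[\zeta^k]\,N\Big(\sum_{i<k}X_i\zeta^i,\zeta\Big),\qquad
X_k:=(ksI-A)^{-1}N_k,\qquad
g_k:=[\zeta^k]\,h\Big(\sum_{i\leq k}X_i\zeta^i\Big),
\end{equation}
for $k\geq1$, with all sums starting at $i=1$. For $u=\cos(\omega t)$, induction
in~\eqref{eq:volt} shows that $\gamma^{[k]}$ is a trigonometric polynomial of
degree at most~$k$, in which $e^{jk\omega t}$ has the coefficient
$2^{-k}X_k(j\omega)$. Thus, with $T:=2\pi/\omega$,
\begin{equation}\label{eq:meas}
g_k(j\omega)=\lim_{a\downarrow0}\Big(\frac2a\Big)^k\,
\frac1T\int_0^Ty_{au}(t)e^{-jk\omega t}\diff t .
\end{equation}
We call $g_k$ the $k$th \emph{harmonic gain}. The first one,
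$g_1(s)=c(sI-A)^{-1}b$, is the transfer function of the LTI approximation used
in~\cite{MC}. As each $g_k$ is rational, all the harmonic gains are determined by
the frequency response at small amplitudes on any infinite set of frequencies.

\section{Recovering the system from its harmonics}\label{sec:main}

Throughout, $\beta$ is a vector of $n$ non-negative integers,
$|\beta|:=\sum_i\beta_i$, and $\e_1,\dots,\e_n$ are the standard unit vectors.
The first hypothesis concerns the linearization only.
\begin{itemize}
\item[(H1)] The function $g_1$ has $n$ distinct poles
$\lambda_1,\dots,\lambda_n$, and there are no \emph{internal resonances}:
$\beta\cdot\lambda\neq\lambda_i$ for all $i$ and all $|\beta|\geq2$.
\end{itemize}
In particular, $(A,b,c)$ is minimal and the $\lambda_i$ are the eigenvalues
of~$A$.

Call an integer $k\geq1$ \emph{admissible} for mode~$\ell$ if the equation
\begin{equation}\label{eq:adm}
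(m/k)\lambda_\ell+\beta\cdot\lambda=\lambda_i,\qquad m\in\{0,1,2,\dots\},
\end{equation}
can hold only when $k$ divides~$m$. If the $\lambda_i$ are linearly independent
over~$\Q$, then every $k$ is admissible. In general, \emph{every sufficiently
large prime is admissible}. Indeed, the eigenvalues have negative real parts,
so~\eqref{eq:adm} allows only finitely many~$\beta$, and hence only finitely many
fractions~$m/k$.

We say that mode~$\ell$ has a \emph{superharmonic resonance of order~$k$} if $k$
is admissible and $g_k$ has a pole at $\lambda_\ell/k$. Let $\K_\ell$ be the set
of these orders. The second hypothesis is:
\begin{itemize}
\item[(H2)] Each of the sets $\K_1,\dots,\K_n$ is infinite.
\end{itemize}

\begin{Theorem}\label{thm:main}
Let $(F,h)$ be an analytic contractive system of order~$n$ that satisfies
\textup{(H1)} and \textup{(H2)}. Let $(\tilde F,\tilde h)$ be any analytic
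contractive system of order at most~$n$ with the same frequency response, or
merely with the same harmonic gains. Then the two systems are equivalent.
Moreover, the second system has order~$n$, and there is a real-analytic local
diffeomorphism~$\Psi$, with $\Psi(0)=0$, such that near the origin
\begin{equation}\label{eq:conj}
\frac{\partial\Psi}{\partial x}(x)F(x,u)=\tilde F(\Psi(x),u),\qquad
h(x)=\tilde h(\Psi(x)).
\end{equation}
\end{Theorem}

Once $n$ is given, both hypotheses are properties of the frequency response
itself. The proof has two parts. We first recover the transients from the
harmonic gains, and then the system from the transients.

\subsection{From poles to transients}

Assume (H1). After a complex linear change of coordinates,
\[
A=\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad
c=\begin{bmatrix}1&\cdots&1\end{bmatrix},\qquad b_i\neq0\text{ for all }i.
\]
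Let the variable $\zeta$ stand for the input $e^{st}$, and $\xi_i$ for the free
motion $e^{\lambda_it}$. Differentiation in time then becomes the operator
\[
\D:=s\zeta\frac{\partial}{\partial\zeta}
+\sum_{i=1}^n\lambda_i\xi_i\frac{\partial}{\partial\xi_i}.
\]
We seek a formal series $X=\sum X_{m,\beta}(s)\zeta^m\xi^\beta$, with rational
coefficients, such that
\begin{equation}\label{eq:X}
\D X=F(X,\zeta),\qquad X_{0,0}=0,\qquad X_{0,\e_i}=\e_i .
\end{equation}
In terms of coefficients, the equation reads
\begin{equation}\label{eq:rec}
\big((ms+\beta\cdot\lambda)I-\Lambda\big)X_{m,\beta}
=[\zeta^m\xi^\beta]\,N(X,\zeta).
\end{equation}
The right-hand side involves only indices $(m',\beta')\neq(m,\beta)$ with
$m'\leq m$ and $\beta'\leq\beta$ componentwise. By~(H1), the matrix on the left is
invertible over the field $\C(s)$ of rational functions, except at the prescribed
indices $(0,\e_i)$, where both sides vanish. So~\eqref{eq:X} has a unique
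solution. Put
\[
Y:=h(X)=\sum Y_{m,\beta}(s)\zeta^m\xi^\beta .
\]
The terms with $\beta=0$ describe the steady state: $X_{m,0}=X_m$ and
$Y_{m,0}=g_m$. The other terms describe transients. The next lemma is the key
step. It expresses terms that contain $\xi_\ell$ through terms that do not.

\begin{Lemma}\label{lem:res}
Assume \textup{(H1)}, let $k$ be admissible for mode~$\ell$, and put
$s_0:=\lambda_\ell/k$ and $\delta:=ks-\lambda_\ell$. Then the limit
\[
\rho_{\ell,k}:=\lim_{s\to s_0}\delta\,g_k(s)
\]
exists and equals the $\ell$th entry of $N_k(s_0)$. If $0\leq m<k$, $r\geq0$ and
$\beta_\ell=0$, then $Y_{m,\beta+r\e_\ell}$ is regular at $s_0$, and
\begin{equation}\label{eq:res}
\rho_{\ell,k}^{\,r}\,Y_{m,\beta+r\e_\ell}(s_0)
=\lim_{s\to s_0}\delta^{\,r}\,Y_{m+rk,\beta}(s).
\end{equation}
The same holds, with the same $\rho_{\ell,k}$, if $Y$ is replaced by $H(X,\zeta)$
for any power series $H(x,u)$.
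\end{Lemma}

\begin{proof}
By admissibility and (H1), the matrix in~\eqref{eq:rec} is singular at $s=s_0$
only for the indices $(0,\e_i)$ and $(k,0)$. By induction, every $X_{m,\beta}$
with $m<k$ is regular at~$s_0$, and hence so is~$N_k$. It follows that
$\delta X_k\to\rho\,\e_\ell$, where $\rho$ is the $\ell$th entry of $N_k(s_0)$.
Since $g_k-cX_k$ is a polynomial in $X_1,\dots,X_{k-1}$, we get
$\rho=\rho_{\ell,k}$.

Let $\mathcal R$ be the set of series in $\zeta$ and the $\xi_i$, $i\neq\ell$, in
which the coefficient of each $\zeta^m\xi^\beta$ is a rational function with a
pole of order at most $\lfloor m/k\rfloor$ at~$s_0$. It is a ring, because
$\lfloor m/k\rfloor+\lfloor m'/k\rfloor\leq\lfloor(m+m')/k\rfloor$. Let
$X^\circ$ be $X$ with $\xi_\ell$ set to zero. The same inequality and induction
in~\eqref{eq:rec} show that the entries of $X^\circ$ lie in~$\mathcal R$: the only
step that can raise the order of a pole is at $(k,0)$, where the pole is at most
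simple.

Define a $\C$-linear map $\pi:\mathcal R\to\C[[\zeta,\xi]]/(\zeta^k)$, term by
term, by
\[
\pi\big(f(s)\,\zeta^{m+rk}\xi^\beta\big)
:=\Big(\lim_{s\to s_0}\delta^rf(s)\Big)\zeta^m\xi_\ell^{\,r}\xi^\beta,
\qquad 0\leq m<k .
\]
This map is multiplicative. To see this, take two terms with exponents $m+rk$ and
$m'+r'k$. If $m+m'<k$, the limits multiply. If $m+m'\geq k$, the product of the
images is zero modulo~$\zeta^k$. The image of the product is also zero, since a
pole of order at most $r+r'$ is multiplied by $\delta^{r+r'+1}$.

A term of degree $\nu$ is mapped to one of degree at least $\nu/k$. Hence $\pi$
commutes with the substitution of series without constant term into a power
series. Also $\pi(\zeta)=\zeta$, both sides being zero if $k=1$. Finally, the
identity $(m+rk)s_0=ms_0+r\lambda_\ell$ gives $\pi\D=\D_0\pi$, where $\D_0$ is $\D$
with $s=s_0$. Therefore $Z:=\pi(X^\circ)$ satisfies
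\[
\D_0Z=F(Z,\zeta)\pmod{\zeta^k},\qquad Z_{0,0}=0,\qquad
Z_{0,\e_\ell}=\rho\,\e_\ell,\qquad Z_{0,\e_i}=\e_i\quad(i\neq\ell).
\]
These conditions determine $Z$, because all the other matrices
in~\eqref{eq:rec} with $m<k$ are invertible at~$s_0$. They are also satisfied by
the series obtained from $X$ by reducing modulo~$\zeta^k$, setting $s=s_0$, and
replacing $\xi_\ell$ by $\rho\xi_\ell$. So this series equals~$Z$. Comparing the
coefficients of $\zeta^m\xi_\ell^r\xi^\beta$ in
$H(Z,\zeta)=\pi(H(X^\circ,\zeta))$ proves the assertion for every~$H$, and in
particular for $H=h$.
\end{proof}

\begin{Example}
The system $\dot x=-2x+u+ux$, $y=x$, is contractive on $[-1,1]$. Its harmonic
gains are $g_k(s)=\prod_{i=1}^k(is+2)^{-1}$, so it has a superharmonic resonance
of every order. With $s_0=-2/k$ and $r=1$, formula~\eqref{eq:res} gives
\[
Y_{m,1}(s_0)=\lim_{s\to s_0}\frac{g_{k+m}(s)}{g_k(s)}=\frac1{m!\,s_0^m}
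\qquad\text{for all }k>m .
\]
As $Y_{m,1}$ is rational, it must equal $1/(m!s^m)$. Summing over $m$ yields
$\xi e^{\zeta/s}$, that is, $\exp(-2t+e^{st}/s)$. This is indeed the solution of
the homogeneous equation $\dot x=(-2+e^{st})x$, and we found it from steady-state
data alone.\qedwhite
\end{Example}

\subsection{From transients to the vector field}

The series $\Phi(\xi):=X|_{\zeta=0}=\xi+\cdots$ does not depend on~$s$. It is
Poincar\'e's formal linearization of the unforced system~\cite{Arnold}. Define the
\emph{normal form}
\[
F^*(x,u):=\Big(\frac{\partial\Phi}{\partial x}(x)\Big)^{-1}F(\Phi(x),u),\qquad
h^*:=h\circ\Phi .
\]
Then $F^*(x,0)=\Lambda x$ and $h^*=Y|_{\zeta=0}$. The solution of~\eqref{eq:X} for
$F^*$ is $\Phi^{-1}(X)$, so passing to the normal form does not change~$Y$.

\begin{Lemma}\label{lem:nf}
Consider two systems that satisfy \textup{(H1)} with the same~$\lambda$. If
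$Y$ and $\tilde Y$ agree through total degree~$d$ in $(\zeta,\xi)$, then the two
normal forms agree through total degree~$d$.
\end{Lemma}

\begin{proof}
Take both systems in normal form. Setting $\zeta=0$ shows that $h^*$ and
$\tilde h^*$ agree through degree~$d$. Suppose that the lowest nonzero homogeneous
part $G(x,u)$ of $F^*-\tilde F^*$ has degree $\nu\leq d$. Choose a nonzero term
$w\,u^mx^\beta$ of~$G$, where $w\in\C^n$, with $m$ minimal. Both vector fields
equal $\Lambda x$ at $u=0$, so $m\geq1$.

By~\eqref{eq:rec}, $X$ and $\tilde X$ agree below degree~$\nu$, and the part $E$ of
degree $\nu$ in $X-\tilde X$ satisfies
\[
(\D-\Lambda)E=G(\xi+X_{1,0}\zeta,\zeta).
\]
Since $m$ is minimal, the coefficient of $\zeta^m\xi^\beta$ on the right is~$w$.
The part of degree $\nu$ in $Y-\tilde Y$ is $cE$, so
\[
0=Y_{m,\beta}(s)-\tilde Y_{m,\beta}(s)
=\sum_{i=1}^n\frac{w_i}{ms+\beta\cdot\lambda-\lambda_i}.
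\]
The denominators have distinct roots. Hence $w=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $\tilde g_1=g_1$ has $n$ poles. So the second system has order~$n$
and satisfies (H1) with the same~$\lambda$. The numbers $\rho_{\ell,k}$ and the
sets $\K_\ell$ are also the same for both systems.

We show by induction on $\ell$ that $Y_{m,\beta}=\tilde Y_{m,\beta}$ for all $m$
and all $\beta$ supported in $\{1,\dots,\ell\}$. For $\ell=0$ this is the equality
of the harmonic gains. For the inductive step, let $\beta$ be supported in
$\{1,\dots,\ell-1\}$, and fix $m$ and~$r$. For each $k\in\K_\ell$ with $k>m$, the
right-hand side of~\eqref{eq:res} is the same for both systems, and
$\rho_{\ell,k}\neq0$. Thus the rational function
$Y_{m,\beta+r\e_\ell}-\tilde Y_{m,\beta+r\e_\ell}$ vanishes at $\lambda_\ell/k$.
By~(H2) it has infinitely many zeros, so it is zero. This proves that
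$Y=\tilde Y$.

By Lemma~\ref{lem:nf} the normal forms coincide. In the original real
coordinates, \eqref{eq:conj} therefore holds for some invertible formal
series~$\Psi$ with complex coefficients. Let $L$ be the Lie derivative along
$F(\cdot,0)$, let $\mathcal O:=(h,Lh,\dots,L^{n-1}h)$, and define
$\tilde{\mathcal O}$ in the same way. Both maps are real-analytic local
diffeomorphisms, as the linearizations are observable. Equation~\eqref{eq:conj}
gives $\mathcal O=\tilde{\mathcal O}\circ\Psi$. Hence
$\Psi=\tilde{\mathcal O}^{-1}\circ\mathcal O$ is real and convergent.

Finally, fix an input~$u$. For small $|a|$, the curve $\Psi(\gamma_{au})$ solves
the second system and stays near the origin for all time. It thus equals
$\tilde\gamma_{au}$, and $y_{au}=\tilde y_{au}$. Lemma~\ref{lem:an} extends this
equality to $|a|<1$, and continuity extends it to $a=1$.
\end{proof}

The same argument explains why the dimension count in the introduction is
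misleading. The periodic trajectories fill a set of dimension at most three, but
they satisfy no analytic relation at the equilibrium.

\begin{Corollary}\label{cor:osgood}
Assume \textup{(H1)} and \textup{(H2)}, and let $H(x,u)$ be analytic near the
origin. Suppose that for infinitely many~$\omega>0$ we have
$H(\gamma_u(t),u(t))\equiv0$ for $u=a\cos(\omega t)$ and all small~$a$. Then $H$
vanishes identically near the origin.
\end{Corollary}
\begin{proof}
Formula~\eqref{eq:meas} holds equally for the output $H(x,u)$. So $H(X,\zeta)$ has
no terms with $\beta=0$. The induction above, with the last assertion of
Lemma~\ref{lem:res}, gives $H(X,\zeta)=0$. The formal map
$(\xi,\zeta)\mapsto(X,\zeta)$ is invertible over $\C(s)$, so $H=0$.
\end{proof}

This is an instance of a phenomenon found by Osgood~\cite{Osgood}: the three
functions $p$, $pq$ and $pqe^q$ of two variables satisfy no analytic relation at
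the origin.

\subsection{Why the assumptions are needed}

Both examples below use the fact that $W[v]:=v\dddot v-\dot v\ddot v$ vanishes
when $v$ is a sinusoid. For $v=\cos(\omega_1t)+\cos(\omega_2t)$ with distinct
positive frequencies, on the other hand, the coefficient of
$e^{j(\omega_1+\omega_2)t}$ in $W[v]$ is
\begin{equation}\label{eq:two}
-\tfrac j4(\omega_1+\omega_2)(\omega_1-\omega_2)^2\neq0 .
\end{equation}

\begin{Example}
Hypothesis (H2) cannot be dropped: every minimal stable LTI system of order
$n\geq2$ shares its frequency response with an inequivalent analytic contractive
system of order~$n$.

Use the controller form $x=(v,\dot v,\dots,v^{(n-1)})$. Then $v,\dot v,\ddot v$ are
linear functions $v_0,v_1,v_2$ of $(x,u)$. Choose a norm with
$\mu(A)\leq-\eta<0$, let $\Omega$ be the ball of radius $2|b|/\eta$, and pick
$w\neq0$ with $cw=0$. For small $\varepsilon\neq0$, the equation
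$z=x+\varepsilon v_0v_2w$ defines $x$ as an analytic function of $(z,u)$, close
to~$z$, on a neighborhood of $\Omega\times[-1,1]$. With this $x$, put
\[
\tilde F(z,u):=Ax+bu+2\varepsilon v_1v_2w,\qquad \tilde h(z):=cz .
\]
As $\varepsilon\to0$, $\tilde F$ tends to $Az+bu$ in $C^1$. So for
small~$\varepsilon$ this system is contractive and leaves $\Omega$ invariant.

Along a steady state of the LTI system with a smooth input, $z$ remains in
$\Omega$ and satisfies
\[
\dot z=\tilde F(z,u)+\varepsilon W[v]\,w,\qquad cz=cx .
\]
For a sinusoid $W[v]=0$, so the two frequency responses are identical at all
amplitudes. Now choose the input for which
$v=a(\cos(\omega_1t)+\cos(\omega_2t))$. Up to $O(a^3)$, the difference of the
outputs is the response of the filter $\varepsilon c(sI-A)^{-1}w$ to $W[v]$. This
filter is nonzero by observability. By~\eqref{eq:two}, the outputs differ at order
$a^2$ for suitable $\omega_1,\omega_2$.\qedwhite
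\end{Example}

\begin{Example}
Some bound on the order of the second system is necessary. Given any analytic
contractive system, append the filter $(\mathrm d/\mathrm dt+1)^4v=u$ and add
$W[v]$ to the output. The result is an analytic contractive system of order $n+4$
with the same frequency response. By~\eqref{eq:two}, it is not equivalent to the
original one.\qedwhite
\end{Example}

\section{Superharmonic resonances are generic}\label{sec:gen}

Among triples $(A,b,c)$ with $A$ Hurwitz, (H1) holds on an open set of full
measure. Indeed, it excludes countably many proper algebraic subsets, and locally
only finitely many of them occur. The next result deals with (H2). Its second
part stays within the class of systems $\dot x=f(x)+bu$ with an additive input,
if one starts in that class.

\begin{Theorem}\label{thm:gen}
Let $(F,h)$ be an analytic contractive system that satisfies \textup{(H1)}. For
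every sufficiently small homogeneous quadratic map $Q(x,u)$, the system $(F+Q,h)$
is analytic contractive and satisfies \textup{(H1)}. Each of its modes has a
superharmonic resonance of every admissible order, so that \textup{(H2)} holds, in
each of the following cases:
\begin{itemize}
\item[\textup{(a)}] $Q=\varepsilon ux$, for all but countably many
small~$\varepsilon$;
\item[\textup{(b)}] $Q=Q(x)$, for Lebesgue-almost every small homogeneous
quadratic map $Q:\R^n\to\R^n$.
\end{itemize}
\end{Theorem}

\begin{proof}
Let $\Omega_r$ be the closed $r$-neighborhood of $\Omega$. Choose $r>0$ so that $F$
and $h$ are analytic, and~\eqref{eq:mu} holds with rate $\eta/2$, for
$x\in\Omega_{2r}$. Suppose that $|Q|<\eta r/2$ and
$\|\partial Q/\partial x\|\leq\eta/4$ there. Then $F+Q$ is contractive.
By~\eqref{eq:iss}, a perturbed trajectory that starts within distance $r$ of an
unperturbed trajectory in $\Omega$ stays within that distance. So $\Omega_r$ is
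invariant. The equilibrium and the linearization are unchanged.

We claim that $X_k$ and $N_k$ are polynomials of degree at most $k-1$ in the
coefficients of~$Q$, and that their parts of degree $k-1$ are those of the system
\begin{equation}\label{eq:quad}
\dot x=\Lambda x+bu+Q(x,u).
\end{equation}
This follows from~\eqref{eq:gk} by induction. A monomial of $F$ with $i$ state
factors and $m$ input factors, $i+m\geq2$, contributes degree at most
$k-m-i\leq k-2$ to~$N_k$, whereas a monomial of $Q$ contributes degree at most
$k-1$.

Fix $\ell$ and an admissible $k$. For $k=1$ we have $\rho_{\ell,1}=b_\ell\neq0$, so
let $k\geq2$. By Lemma~\ref{lem:res}, $\rho_{\ell,k}$ is a polynomial in~$Q$. There
are only countably many pairs $(\ell,k)$. It therefore suffices to show that this
polynomial is nonzero on each of the two families, and by the claim we may do so
for~\eqref{eq:quad}.

In case (a), $X_k=\varepsilon^{k-1}\prod_{i=1}^k(isI-\Lambda)^{-1}b$, which gives
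\[
\rho_{\ell,k}=\varepsilon^{k-1}b_\ell
\prod_{i=1}^{k-1}\big(i\lambda_\ell/k-\lambda_\ell\big)^{-1}\neq0
\qquad\text{for }\varepsilon\neq0 .
\]
In case (b) we may use a complex $Q$, since a polynomial that vanishes for all
real $Q$ vanishes for all complex~$Q$. Take $Q(x)=x_\ell^2\e_\ell$ in the diagonal
coordinates. For $i<k$, the $\ell$th entry of $X_i(\lambda_\ell/k)$ is
$b_\ell^i(-\lambda_\ell)^{1-2i}\theta_i$, where
\[
\theta_1=\frac1{1-1/k},\qquad
\theta_i=\frac1{1-i/k}\sum_{p=1}^{i-1}\theta_p\theta_{i-p}\quad(1<i<k).
\]
All the $\theta_i$ are positive. Hence
$\rho_{\ell,k}=b_\ell^k(-\lambda_\ell)^{2-2k}\sum_{p=1}^{k-1}\theta_p\theta_{k-p}\neq0$.
\end{proof}

A physical model has few parameters, so it need not be generic in this sense. We
now check the hypotheses for the model that is the running example of~\cite{MC}.

\begin{Example}
The ribosome flow model~\cite{Reuveni} with $n\geq2$ sites, positive rates
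$r_0,\dots,r_n$, and a modulated initiation rate is
\begin{align*}
\dot x_1&=(r_0+\sigma u)(1-x_1)-r_1x_1(1-x_2),\\
\dot x_i&=r_{i-1}x_{i-1}(1-x_i)-r_ix_i(1-x_{i+1}),\qquad 2\leq i\leq n,
\end{align*}
where $x_{n+1}:=0$. The output is the protein production rate $r_nx_n$. We show
that \emph{for almost all rates and all sufficiently small $\sigma>0$,
Theorem~\ref{thm:main} applies to this model on a neighborhood of its
equilibrium.}

For $u=0$ there is a unique equilibrium in $(0,1)^n$~\cite{MT}. The Jacobian $A$
there is tridiagonal, with positive entries next to the diagonal and column sums
$-r_0,0,\dots,0,-r_n$. It is thus Hurwitz, with simple real eigenvalues
$\lambda_1<\dots<\lambda_n$. Since $b$ and $c'$ are nonzero multiples of $\e_1$ and
$\e_n$, the linearization is minimal. The equilibrium, the eigenvalues and the
spectral projections $P_\ell$ are analytic functions of the rates on the connected
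set $(0,\infty)^{n+1}$. In a norm with $\mu(A)<0$, the model is contractive on a
small ball around the equilibrium, and by~\eqref{eq:iss} this ball is invariant
for small~$\sigma$. The factor $\sigma$ only multiplies $g_k$ by $\sigma^k$, so we
omit it when computing poles.

Substitute $x_1=1-r_1z_1$ and $x_i=r_1z_i$ for $i\geq2$. The resulting vector field
is polynomial in~$r_1$, and at $r_1=0$ it becomes
\[
\dot z_1=1-(r_0+u)z_1,\qquad \dot z_2=1-r_2z_2,\qquad
\dot z_i=r_{i-1}z_{i-1}-r_iz_i\quad(i\geq3).
\]
This system has a positive equilibrium with eigenvalues $-r_0,-r_2,\dots,-r_n$. It
continues to the equilibrium of the model for small $r_1>0$. Given~$\ell$, choose
these $n$ numbers to be linearly independent over~$\Q$, with $-r_0$ the $\ell$th
smallest. Letting $r_1\downarrow0$ shows that no nontrivial rational linear
relation among the $\lambda_i$ holds identically. The zero set of a nonzero
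analytic function is null. So for almost all rates (H1) holds and every $k$ is
admissible.

At $r_1=0$, the first entry of $X_k$ is
$(-1)^kr_0^{-1}\prod_{i=1}^k(is+r_0)^{-1}$, which has a pole at $\lambda_\ell/k$.
Thus $P_\ell N_k(\lambda_\ell/k)\neq0$ at $r_1=0$, and by continuity for small
$r_1>0$. This property is unchanged on returning to the coordinates~$x$. There,
$P_\ell N_k(\lambda_\ell/k)$ is an analytic function of the rates divided by a
product of factors $i\lambda_\ell/k-\lambda_p$ with $i<k$, none of which vanishes
identically. So it is nonzero for almost all rates. By Lemma~\ref{lem:res}, for
almost all rates every $\K_\ell$ consists of all the positive integers.

Consequently, the periodic production rates under weak sinusoidal modulation
single out this model, up to equivalence, among all analytic contractive systems
of order at most~$n$, whatever their kinetics.\qedwhite
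\end{Example}

\section{How many harmonics are needed}\label{sec:finite}

The gains $g_1,\dots,g_K$ depend only on the Taylor coefficients of degree at
most~$K$, so no finite number of them determines the whole system. Finitely many
do determine any given part of the Volterra series. Fix a system of order~$n$.
For $d\geq2$, let $K(d)$ be the least $K\geq1$ with the following property: every
analytic contractive system of order at most~$n$ with the same $g_1,\dots,g_K$
satisfies
\[
\tilde y_{au}-y_{au}=O(a^{d+1})\quad\text{as }a\to0,\qquad\text{for every input }u.
\]

\begin{Theorem}\label{thm:finite}
Under \textup{(H1)} and \textup{(H2)}, $K(d)$ is finite for every $d\geq2$. If each
$\K_\ell$ contains all sufficiently large primes, then
\[
C_1\,\frac{d^{n/2}}{\sqrt{\log d}}\leq K(d)\leq
C_2\,d^{(n+1)(n+2)/2}(\log d)^{2n},
\]
with positive constants $C_1,C_2$ that depend only on the system.
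\end{Theorem}

The condition on the primes holds in all the generic cases of
Section~\ref{sec:gen}. For these systems polynomially many harmonics suffice, and
the degree of the polynomial must grow with~$n$.

\begin{proof}
We first bound the degrees of the rational functions involved. Let $\chi$ be the
characteristic polynomial of~$A$, and put
\[
\Delta_{m,\beta}(s):=\prod_{m'=1}^m\ \prod_{\beta'\leq\beta}
\chi(m's+\beta'\cdot\lambda)^{\lfloor m/m'\rfloor}.
\]
We claim that $\Delta_{m,\beta}X_{m,\beta}$ is a polynomial. For $m=0$ the
coefficient is constant. For $m\geq1$, consider a product of entries of
coefficients $X_{m_i,\beta^i}$ on the right of~\eqref{eq:rec}. By induction, its
denominator needs the factor indexed by $(m',\beta')$ at most
$\sum_i\lfloor m_i/m'\rfloor\leq\lfloor m/m'\rfloor$ times. It does not need the
factor indexed by $(m,\beta)$, which accounts for the inverse of the matrix on the
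left. This proves the claim. By the same count, $\Delta_{m,\beta}Y_{m,\beta}$ is a
polynomial. All coefficients of $X$ and $Y$ are bounded as $s\to\infty$, so for
$m\geq1$
\begin{equation}\label{eq:deg}
\deg(\Delta_{m,\beta}Y_{m,\beta})\leq\deg\Delta_{m,\beta}
\leq n\,m(1+\log m)\prod_{i=1}^n(\beta_i+1).
\end{equation}

\emph{Upper bound.} Put $m_n:=d$. For $\ell=n,\dots,1$ in turn, let
\[
M_\ell:=\big\lfloor n(d+1)^\ell m_\ell(1+\log m_\ell)\big\rfloor+1,
\]
let $k_\ell$ be the $M_\ell$th element of $\K_\ell$ that exceeds $m_\ell$, and put
$m_{\ell-1}:=m_\ell+dk_\ell$. Suppose that a second system of order at most $n$ has
the same gains $g_1,\dots,g_{m_0}$. It then satisfies (H1) with the same~$\lambda$,
and has the same $\rho_{\ell,k}$ for $k\leq m_0$.

We show by induction on $\ell$ that $Y_{m,\beta}=\tilde Y_{m,\beta}$ whenever
$m\leq m_\ell$, $|\beta|\leq d$, and $\beta$ is supported in $\{1,\dots,\ell\}$. The
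case $\ell=0$ is our assumption. For the inductive step, let $k\in\K_\ell$ with
$m_\ell<k\leq k_\ell$. Since $m+\beta_\ell k\leq m_{\ell-1}$, formula~\eqref{eq:res}
shows that $Y_{m,\beta}-\tilde Y_{m,\beta}$ vanishes at $\lambda_\ell/k$. The
polynomial $\Delta_{m,\beta}(Y_{m,\beta}-\tilde Y_{m,\beta})$ thus has $M_\ell$
distinct zeros. By~\eqref{eq:deg} its degree is smaller than $M_\ell$, so it is
zero.

Taking $\ell=n$ shows that $Y$ and $\tilde Y$ agree through degree~$d$. By
Lemma~\ref{lem:nf} so do the normal forms, and hence the Volterra series.
Therefore $K(d)\leq m_0<\infty$. If each $\K_\ell$ contains all large primes,
Chebyshev's estimate gives $k_\ell=O(M_\ell\log M_\ell)$. Inductively, each $m_\ell$
is then bounded by a power of~$d$, and
$m_{\ell-1}=O(d^{\ell+1}m_\ell\log^2d)$. Multiplying these $n$ estimates gives the
upper bound.

\emph{Lower bound.} Let $K=K(d)$. Keep $F$ and replace $h$ by $h+p$, where $p$ is a
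real polynomial of degree at most $d$ with $p(0)=0$. The change in
$(g_1,\dots,g_K)$ is linear in~$p$. By~\eqref{eq:deg}, it lies in a real vector
space of dimension at most $nK^2(1+\log K)+K$.

This linear map is injective. Indeed, let $p\neq0$ have lowest homogeneous part
$p_\nu$, where $\nu\leq d$. The output at time zero changes by
$a^\nu p_\nu(\gamma^{[1]}(0))+O(a^{\nu+1})$. By controllability, $\gamma^{[1]}(0)$
covers a neighborhood of the origin as $u$ varies, so the leading term is nonzero
for some~$u$. By the definition of $K(d)$, one of the first $K$ gains must change.
Hence
\[
\binom{n+d}{n}-1\leq nK^2(1+\log K)+K,
\]
which gives the lower bound.
\end{proof}

\section{Discussion}

The LTI approximation of a contractive system retains only the first harmonic
gain. We have shown that, for a generic analytic system of a given order, the
higher harmonic gains contain all the remaining information. In particular, the
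responses to single sinusoids determine the responses to sums of sinusoids,
although superposition fails. LTI systems of order at least two are exceptions:
they have no higher harmonics, and a nonlinear system of the same order can
imitate them on every sinusoid.

These are statements about exact data. The $k$th harmonic has size $O(a^k)$, and
formula~\eqref{eq:res} evaluates rational functions away from the imaginary axis.
We make no claim about robustness to noise. A first step in that direction would
be to close the gap between the exponents in Theorem~\ref{thm:finite}.

Hypotheses (H1) and (H2) are sufficient, and we have not characterized the systems
for which the conclusion of Theorem~\ref{thm:main} holds. It would be useful to
have a finite test for (H2) and to allow internal resonances. Our proof also uses
only the leading term of each harmonic. One may ask instead what can be recovered
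from the first harmonic alone, known at all amplitudes.

\begin{thebibliography}{99}

\bibitem{LS} W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for
non-linear systems,'' \emph{Automatica}, vol.~34, pp.~683--696, 1998.

\bibitem{RBS} G.~Russo, M.~di~Bernardo, and E.~D. Sontag, ``Global entrainment of
transcriptional systems to periodic inputs,'' \emph{PLOS Comput. Biol.}, vol.~6,
e1000739, 2010.

\bibitem{PWN} A.~Pavlov, N.~van~de~Wouw, and H.~Nijmeijer, ``Frequency response
functions for nonlinear convergent systems,'' \emph{IEEE Trans. Automat. Control},
vol.~52, pp.~1159--1165, 2007.

\bibitem{MC} M.~Margaliot and S.~Coogan, ``Approximating the frequency response of
contractive systems,'' arXiv:1702.06576, 2017.

\bibitem{NBS} P.~W. J.~M. Nuij, O.~H. Bosgra, and M.~Steinbuch, ``Higher-order
sinusoidal input describing functions for the analysis of non-linear systems with
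harmonic responses,'' \emph{Mech. Syst. Signal Process.}, vol.~20,
pp.~1883--1904, 2006.

\bibitem{SKMM} Y.~Susuki, N.~Katayama, A.~Mauroy, and I.~Mezi\'c, ``On Koopman
resolvents and frequency response of nonlinear systems,'' arXiv:2603.05771, 2026.

\bibitem{MS} A.~Moreschini and M.~Scandella, ``Frequency response of nonlinear
systems: Notions, analysis, and graphical representation,'' arXiv:2604.13842,
2026.

\bibitem{BTC} S.~Boyd, Y.~S. Tang, and L.~O. Chua, ``Measuring Volterra kernels,''
\emph{IEEE Trans. Circuits Syst.}, vol.~30, pp.~571--577, 1983.

\bibitem{Rugh} W.~J. Rugh, \emph{Nonlinear System Theory: The Volterra/Wiener
Approach}. Johns Hopkins University Press, 1981.

\bibitem{BR} S.~L. Baumgartner and W.~J. Rugh, ``Complete identification of a
class of nonlinear systems from steady-state frequency response,'' \emph{IEEE
Trans. Circuits Syst.}, vol.~22, pp.~753--759, 1975.

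\bibitem{WR} E.~M. Wysocki and W.~J. Rugh, ``Further results on the identification
problem for the class of nonlinear systems $S_M$,'' \emph{IEEE Trans. Circuits
Syst.}, vol.~23, pp.~664--670, 1976.

\bibitem{Sontag02} E.~D. Sontag, ``For differential equations with $r$ parameters,
$2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.},
vol.~12, pp.~553--583, 2002.

\bibitem{BHOT} N.~Boull\'e, D.~Halikias, S.~E. Otto, and A.~Townsend, ``One-shot
identification of analytic systems,'' arXiv:2611.30470, 2026.

\bibitem{SWM} E.~D. Sontag, Y.~Wang, and A.~Megretski, ``Input classes for
identification of bilinear systems,'' arXiv:math/0610633, 2006.

\bibitem{NM} A.~H. Nayfeh and D.~T. Mook, \emph{Nonlinear Oscillations}. Wiley,
1979.

\bibitem{DH} C.~Desoer and H.~Haneda, ``The measure of a matrix as a tool to
analyze computer algorithms for circuit analysis,'' \emph{IEEE Trans. Circuit
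Theory}, vol.~19, pp.~480--486, 1972.

\bibitem{Arnold} V.~I. Arnold, \emph{Geometrical Methods in the Theory of Ordinary
Differential Equations}, 2nd~ed. Springer, 1988.

\bibitem{Osgood} W.~F. Osgood, ``On functions of several complex variables,''
\emph{Trans. Amer. Math. Soc.}, vol.~17, pp.~1--8, 1916.

\bibitem{Reuveni} S.~Reuveni, I.~Meilijson, M.~Kupiec, E.~Ruppin, and T.~Tuller,
``Genome-scale analysis of translation elongation with a ribosome flow model,''
\emph{PLOS Comput. Biol.}, vol.~7, e1002127, 2011.

\bibitem{MT} M.~Margaliot and T.~Tuller, ``Stability analysis of the ribosome flow
model,'' \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.}, vol.~9,
pp.~1545--1552, 2012.

\end{thebibliography}
\end{document}
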